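\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Correlated Random Coefficient Distributions\\ with Mismeasured Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a short linear panel in which random slopes may depend arbitrarily on the regressors, and the regressors are observed only with additive error. There are no instruments, repeated measurements or validation data. The errors are independent of the true regressors and slopes, and their distributions and serial dependence are unknown. The data are assumed to have a moment generating function near zero.

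Our main theorem concerns one regressor and at least four waves. It requires measurement error independent of the outcome error, and a rank condition that rules out a constant slope. The distribution of the slope is then identified up to a reversal $\beta\mapsto c/\beta$ with $c>0$, so the share of negative slopes is point identified. Unless $|\beta|$ is constant, at most two structures fit the data. We give a necessary and sufficient condition for the second to exist, which is a random coefficient counterpart of Reiers\o l's theorem. It does not exist when, for example, the true regressor is discrete or jointly normal with the slope. Identification up to reversal can fail with three waves.

A second theorem allows $p$ mismeasured regressors and as few as $p+2$ waves. The errors are a finite sum of independent lower-dimensional sources, which may enter both the regressors and the outcome. We prove point identification for generic distributions of regressors and slopes.
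\end{abstract}

\newpage

\section{Introduction}
\label{sec:intro}

The correlated random coefficient (CRC) model lets each unit in a panel have its own slopes, related in any way to its regressors. \citet{Chamberlain1992} identifies the mean of the slopes in the \emph{regular} design, where the number $T$ of differenced periods exceeds the number $p$ of slopes. \citet{GrahamPowell2012} treat the \emph{irregular} design $T=p$. \citet{ArellanoBonhomme2012} recover the whole distribution of the slopes by restricting the serial dependence of the errors. \citet{BotosaruPowell2026a} show that serial dependence can be left free when the errors are independent of the regressors and slopes.

Each of these arguments transforms a unit's outcomes using that unit's regressors, and so needs the regressors to be observed exactly. With measurement error one can neither annihilate the slopes nor tell stayers from movers. This is a serious limitation, because differencing tends to magnify measurement error \citep{GrilichesHausman1986}. The application of \citet{GrahamPowell2012} and \citet{BotosaruPowell2026a}, calorie intake as a function of expenditure, is a well-known instance of the problem \citep{BouisHaddad1992}. The latter paper finds widely dispersed elasticities, some of them negative. Whether such features can be separated from noise in the regressor is a question of identification, and it is the subject of this paper.

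The model is
\begin{equation}
\label{eq:model}
Y_i=X_i^*\beta_i+U_i,\qquad X_i=X_i^*+V_i,\qquad Y_i\in\R^T,\quad X_i\in\R^{T\times p},
\end{equation}
where only $(X_i,Y_i)$ is observed. The slopes $\beta_i$ may depend arbitrarily on the true regressors $X_i^*$. The errors $(V_i,U_i)$ are independent of $(X_i^*,\beta_i)$ and may have any means and any serial dependence. In terms of the observed regressors the disturbance is $U_i-V_i\beta_i$, which depends on both $X_i$ and $\beta_i$. The target is $F_\beta$, the distribution of $\beta_i$. Throughout, the data have a moment generating function (MGF) near the origin.

Theorem~\ref{thm:main} settles the problem for $p=1$ and $T\ge3$, when $V_i$ is independent of $U_i$ and $(X_i^*,X_i^*\beta_i)$ has a nonsingular second moment matrix. Any other structure that fits the data has slopes distributed as $c/\beta_i$ for a constant $c>0$. The share of negative slopes is therefore point identified. Unless $|\beta_i|$ is constant, there is at most one other structure, and we characterize exactly when it exists. The latent distribution must belong to an explicit exceptional family, and the errors in the two structures must differ by factors of Gaussian or gamma type. Both types occur. An example shows that $T\ge3$ cannot be weakened.

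Theorem~\ref{thm:generic} covers every regular design, with all $p$ regressors mismeasured. The errors may be any finite sum of independent sources, each of dimension less than $p(T+1)$, with unknown loadings on the regressors and the outcome. In this larger model we prove point identification for generic distributions of $(X_i^*,\beta_i)$, without listing the exceptions.

Both results rest on one observation. The latent matrix $(X_i^*,X_i^*\beta_i)$ has $p+1$ columns but rank $p$, so its MGF solves a known system of differential equations. For $p=1$ these are the ultrahyperbolic equations of \citet{John1938}. A change in the error distribution multiplies this MGF by a function of a special form, and the product must solve the same equations. We show that this is rarely possible.

The natural benchmark is \citet{Reiersol1950}, who shows that a \emph{constant} slope is identified without side information outside a Gaussian exception. \citet{BenMoshe2021} treats several regressors, and \citet{SchennachHu2013} treat a nonlinear regression function common to all units. In panels, \citet{GrilichesHausman1986}, \citet{Meijer2017} and \citet{HayakawaYamagata2022} identify common slopes from covariance restrictions or higher moments. In all of these papers the latent data lie on one line, hyperplane or curve. Here each unit has its own. The reversal in Theorem~\ref{thm:main} recalls the direct and reverse regressions of \citet{Frisch1934}, but it leaves two points rather than an interval.

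The nearest result in the deconvolution literature is that of \citet{Gassiat2022}; see also \citet{CapitaoGassiat2023} for signals on a sphere. They identify a signal up to translation when the noise has two independent blocks. Both the true signal and its rivals must have tails lighter than Gaussian and satisfy a condition on the complex zeros of the characteristic function. Their theorem applies to \eqref{eq:model} under those conditions, which exclude normally distributed regressors. We allow exponential tails and impose nothing on rivals beyond the model. We also recover the location of the signal, on which the slopes depend.

Recent work on random coefficient panels addresses time-varying endogeneity with control variables \citep{Laage2024}, moments of many coefficients \citep{BotosaruPowell2026b} and dynamics \citep{TangYu2026}, in each case with observed regressors. We know of no earlier characterization of identification for CRC distributions with latent regressors. The proof uses two classical ideas: differentiation of log transforms, as in the literature following \citet{Kotlarski1967}, and the characterization of quadrics by a vanishing cubic form \citep[the Maschke--Pick--Berwald theorem; see][]{NomizuSasaki1994}. We prove the version of the latter that we need.

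Section~\ref{sec:model} states the assumptions. Section~\ref{sec:identification} contains the identification results and examples. Section~\ref{sec:estimation} gives a consistent estimator, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\subsubsection*{Notation}

We drop the index $i$ when no confusion can arise. For a random vector or matrix $Z$, let $M_Z(z)=\E[e^{z\cdot Z}]$, where $z\cdot Z$ is the Euclidean inner product. We call $z$ a frequency. The tilted expectation is $\E_z[\,\cdot\,]=\E[\,\cdot\,e^{z\cdot Z}]/M_Z(z)$, and $\Cov_z$ is the corresponding covariance. For column vectors $x$ and $y$, let $x\wedge y=xy'-yx'$. This matrix vanishes exactly when $x$ and $y$ are linearly dependent. An MGF that is finite near the origin is analytic in the interior of its domain, and its values on any open subset determine the distribution.

\section{Model}
\label{sec:model}

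Equation \eqref{eq:model} arises by first-differencing a panel with $T+1$ waves,
\[
y_{it}=\eta_i^y+x_{it}^{*\prime}\beta_i+\varepsilon_{it}^y,\qquad
x_{it}=\eta_i^x+x_{it}^*+\varepsilon_{it}^x,\qquad t=0,\dots,T.
\]
The intercept $\eta_i^y$ and the permanent reporting error $\eta_i^x$ are unrestricted. Write $Y^*=X^*\beta$. We call $S=(X^*,Y^*)$ the \emph{signal}, so that the data are $Z=(X,Y)=S+(V,U)$.

\begin{assumption}
\label{as:basic}
(i) $(V,U)$ is independent of $(X^*,\beta)$. (ii) $\Pr(\rank X^*=p)=1$. (iii) $M_Z$ is finite in a neighborhood of the origin.
\end{assumption}

When $V=0$, parts (i) and (ii) are the independence and regular-design rank conditions of \citet{BotosaruPowell2026a}. Part (iii) concerns only the observed distribution. The MGF of a sum of independent terms is the product of their MGFs, so (iii) carries over to each latent component of any structure that fits the data. We do not require densities, nonvanishing characteristic functions or full support of the regressors.

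\begin{assumption}
\label{as:classical}
$V$ is independent of $U$.
\end{assumption}

\begin{assumption}
\label{as:rank}
$p=1$, and there is no nonzero $(s,t)\in\R^T\times\R^T$ with $s'X^*+t'Y^*=0$ almost surely.
\end{assumption}

These two assumptions are not used in Theorem~\ref{thm:generic}. Assumption~\ref{as:classical} leaves the joint distribution of each error over time free. Assumption~\ref{as:rank} excludes a constant slope, which is the case studied by Reiers\o l. It holds if $X^*$ has a density and $\beta$ is not a function of $X^*$. It also holds if $\E[X^*X^{*\prime}]$ is nonsingular and the distribution of $\beta$ given $X^*$ is almost surely nondegenerate.

The signal takes values in the closed cone
\[
\mathcal V=\{S\in\R^{T\times(p+1)}:\rank S\le p\}.
\]
A \emph{structure} consists of a distribution for the signal on $\mathcal V$ and a distribution for the errors, which are independent of the signal. It is \emph{classical} if it satisfies Assumption~\ref{as:classical}. A \emph{rival} is a structure that differs from the true one and generates the same distribution of $Z$. Rivals are marked with a tilde.

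We do not impose Assumptions~\ref{as:basic}(ii) and~\ref{as:rank} on rivals. For $p=1$, a point $(0,y)\in\mathcal V$ with $y\ne0$ is given the slope $\infty$, which counts as neither positive nor negative, and $c/0=\infty$. Under Assumption~\ref{as:basic}(ii), the distribution of the signal determines that of $(X^*,\beta)$.

\begin{remark}[Correctly measured covariates]
Suppose that the outcome also depends on correctly measured covariates $W$, and that the assumptions hold conditionally on $W$. Terms whose coefficients are independent of $(X^*,\beta,V)$ given $W$ can be included in $U$. Terms with correlated coefficients can be projected out, at the cost of one period each. The results then apply to the remaining equations conditionally on $W$. In particular, the constant $c$ below may depend on $W$.
\end{remark}

\section{Identification}
\label{sec:identification}

We first explain why the data are informative, taking $p=1$ and classical errors. Write $z=(s,t)$ and $M(s,t)=\E[e^{s'X^*+t'Y^*}]$. Then
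\begin{equation}
\label{eq:factor}
M_Z(s,t)=M(s,t)\,M_V(s)\,M_U(t).
\end{equation}
Since $X^*\wedge Y^*=0$, the signal satisfies John's equations,
\begin{equation}
\label{eq:john}
\frac{\partial^2M}{\partial s_j\partial t_k}=\frac{\partial^2M}{\partial s_k\partial t_j},\qquad j,k=1,\dots,T.
\end{equation}
The mixed derivatives of $\log M_Z$ do not involve the errors. Taking their antisymmetric part and using \eqref{eq:john} gives
\begin{equation}
\label{eq:Omega}
\Omega(z)\equiv\Cov_z(Y,X)-\Cov_z(X,Y)=\E_z[X^*]\wedge\E_z[Y^*].
\end{equation}
Wherever $\Omega(z)\ne0$, the data thus reveal the plane spanned by the two latent tilted means. The orthogonal projector $\mathsf A(z)$ onto the null space of $\Omega(z)$ annihilates both, and it is nonzero when $T\ge3$. It replaces the unit-level annihilator of \citet{BotosaruPowell2026a} by one indexed by frequency.

By \eqref{eq:factor}, $\E_z[X]=\E_z[X^*]+\nabla\log M_V(s)$. Hence, for any $t_1,\dots,t_k$ with $\Omega(s,t_j)\neq0$,
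\begin{equation}
\label{eq:closed}
\Big(\sum_{j}\mathsf A(s,t_j)\Big)\nabla\log M_V(s)=\sum_j\mathsf A(s,t_j)\,\E_{(s,t_j)}[X].
\end{equation}
If the matrix on the left is invertible, this determines the measurement error distribution. It is singular in important cases, such as normal regressors with an independent slope. The main theorem therefore does not assume invertibility.

\subsection{Identification of the distribution $F_\beta$}
\label{sec:main}

For a symmetric $T\times T$ matrix $Q$ and vectors $k_1,k_2\in\R^T$, define the quadratic indices
\begin{equation}
\label{eq:uvw}
u=\tfrac12s'Qs+k_1's,\qquad v=\tfrac12t'Qt+k_2't,\qquad w=s'Qt+k_2's+k_1't.
\end{equation}

\begin{defn}
\label{def:exceptional}
The signal is \emph{exceptional} with parameters $(Q,k_1,k_2,\lambda_1,\lambda_2,\kappa)$, where $\lambda_1\lambda_2<0$ and $\kappa\in\R$, if the following holds on some nonempty open set of frequencies. The vectors $Qs+k_1$ and $Qt+k_2$ are linearly independent, and $M(s,t)=\Phi(u,v,w)$ for a smooth function $\Phi$ satisfying
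\begin{equation}
\label{eq:first-order}
(\lambda_1-\kappa u)\,\Phi_u+(\lambda_2+\kappa v)\,\Phi_v+\Phi=0.
\end{equation}
The associated \emph{transfer factors} are
\begin{equation}
\label{eq:transfer}
G_1(s)=\Big(1-\frac{\kappa u}{\lambda_1}\Big)^{-1/\kappa},\qquad
G_2(t)=\Big(1+\frac{\kappa v}{\lambda_2}\Big)^{1/\kappa},
\end{equation}
read as $e^{u/\lambda_1}$ and $e^{v/\lambda_2}$ when $\kappa=0$.
\end{defn}

This is a severe restriction. The MGF has $2T$ arguments but may depend on only three indices, and \eqref{eq:first-order} fixes its variation in one of the three directions. An exceptional signal is thus determined by finitely many constants and a function of two variables. A general signal corresponds to an arbitrary distribution on $\R^{T+1}$, subject to our assumptions.

\begin{thm}
\label{thm:main}
Let $p=1$ and $T\ge3$, and let Assumptions \ref{as:basic}--\ref{as:rank} hold.
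\begin{enumerate}[label=(\roman*)]
\item In every classical rival the signal is almost surely nonzero, and the slope is distributed as $c/\beta$ for some constant $c>0$. In particular, $\Pr(\beta<0)$ and $\Pr(\beta>0)$ are point identified.
\item If $|\beta|$ is not almost surely constant, there is at most one classical rival.
\item A classical rival exists if and only if the signal is exceptional, with parameters for which
\begin{equation}
\label{eq:rival}
\widetilde M=M\,G_1G_2,\qquad M_{\widetilde V}=M_V/G_1,\qquad M_{\widetilde U}=M_U/G_2
\end{equation}
are MGFs near the origin. Every classical rival has this form, and $c=-\lambda_1/\lambda_2$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (iii) has the same shape as Reiers\o l's theorem: failure of identification requires both a special signal and errors that contain a matching factor. With random slopes the factor need not be Gaussian, and by part (ii) the resulting ambiguity is usually between two points. The next result gives conditions that remove it.

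\begin{cor}
\label{cor:point}
Under the assumptions of Theorem~\ref{thm:main}, the distributions of $(X^*,\beta)$, $V$ and $U$ are point identified among classical structures in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The distribution of $X^*$ has an atom. This includes all discrete $X^*$.
\item $(X^*,\beta)$ is jointly normal.
\item $\beta$ is independent of $X^*$, and $|\beta|$ is not constant.
\item The matrix $\sum_j\mathsf A(s,t_j)$ is invertible for some frequencies $(s,t_j)$ that are interior to the domain of $M_Z$ and satisfy $\Omega(s,t_j)\ne0$.
\end{enumerate}
If $\E|\beta|<\infty$ and $\E|\beta|^{-1}=\infty$, they are point identified among classical structures with an integrable slope.
\end{cor}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Conditions (a)--(c) concern the true distribution only, and the researcher need not know or impose them. Condition (d) involves only observables. Case (b) contrasts with the constant-slope model, where normal regressors and normal errors destroy identification. The last statement applies whenever the model maintains that an average partial effect exists and $\beta$ has a density that is positive and continuous at zero.

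\subsection{Several regressors and correlated errors}
\label{sec:generic}

Assumption~\ref{as:classical} fails when one mistake affects both variables, as when a misreported food quantity enters both calories and expenditure. We now drop it and consider any regular design. Let $d=p(T+1)$ be the dimension of $(X^*,\beta)$. A structure has \emph{at most $L$ sources} if
\begin{equation}
\label{eq:sources}
(V,U)=N_1+\dots+N_L,
\end{equation}
where the $N_l$ are independent and each takes values in a linear subspace of $\R^{T\times(p+1)}$ of dimension at most $d-1$. The subspaces and the distributions are unknown.

Classical errors have two sources, of dimensions $Tp$ and $T$. A $T$-vector of shocks with arbitrary serial dependence is a single source, even if it enters every regressor and the outcome through unknown, time-varying distributed lags.

\begin{thm}
\label{thm:generic}
Let $p\ge1$ and $T\ge p+1$, and let Assumption~\ref{as:basic} hold. There are polynomials $R_1,R_2,\dots$, each in finitely many moments of the signal distribution $P$, with the following properties.
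\begin{enumerate}[label=(\roman*)]
\item If the true structure has at most $L$ sources and $R_L(P)\ne0$, then it has no rival with at most $L$ sources.
\item There is a compactly supported signal distribution $P_0$, satisfying Assumption~\ref{as:basic}(ii), such that for every signal distribution $P$ with an MGF near the origin and all but countably many $\epsilon\in[0,1]$,
\[
R_L\big((1-\epsilon)P+\epsilon P_0\big)\ne0\quad\text{for every }L.
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

In the sense of part (ii), $F_\beta$ is generically point identified even when the number of sources is only known to be finite. This includes a three-wave panel with one regressor. The proof shows that the $R_L$ exist but gives no convenient formula for them.

\begin{remark}[Irregular designs]
The condition $T\ge p+1$ is necessary in this model. If $T=p$, replacing $(\beta,U)$ by $(\beta+X^{*-1}e,\,U-e)$ for a constant vector $e$ leaves the data unchanged. It changes $F_\beta$ when $e$ is far enough out along any ray. Further restrictions would be needed in that case.
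\end{remark}

\subsection{Examples}
\label{sec:examples}

The first two examples show that both kinds of transfer factor occur, for every $T$. In both, $Q=I_T$, $k_1=k_2=0$, and $\xi_1,\xi_2$ are independent $\mathcal N(0,I_T)$ vectors, independent of everything else. All three examples satisfy Assumptions~\ref{as:basic}--\ref{as:rank}. We set $U=0$ for simplicity; further independent errors can be added to both structures.

\begin{example}[Gaussian transfer, $\kappa=0$]
Let $\beta$ have any nondegenerate distribution on a compact subset of $\{|b|>1\}$. Let $X^*=(\beta^2-1)^{-1/2}\xi_1$ and $V=\xi_2$. Given $\beta$, the pairs $(X_t,Y_t)$ are independent centered normal vectors, and both coordinates have variance $\beta^2/(\beta^2-1)$. Hence $(X,Y)$ and $(Y,X)$ have the same distribution. Exchanging their roles gives a rival with slope $1/\beta$.

The proviso in Theorem~\ref{thm:main}(ii) is needed. Take $\beta=\pm b$ independent of $X^*\sim\mathcal N(0,\sigma^2I_T)$, with spherical normal errors of positive variances $\sigma_V^2$ and $\sigma_U^2$. The data reveal only the sign probabilities, $b\sigma^2$, $\sigma^2+\sigma_V^2$ and $b^2\sigma^2+\sigma_U^2$. An interval of values of $b$ then fits.
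\end{example}

\begin{example}[Gamma transfer, $\kappa\ne0$]
\label{ex:gamma}
Fix $\omega>0$. Let $\Gamma$ be gamma with shape $\omega$ and unit scale. Let $\Xi>0$ be independent of $\Gamma$, with generalized inverse Gaussian density proportional to $x^{-\omega-1}e^{-x-1/x}$. For $u,v<1$, the substitution $y=(1-u)x$ gives
\[
\E\big[e^{u(\Xi+\Gamma)+v/\Xi}\big]\;\propto\;\int_0^\infty y^{-\omega-1}e^{-y-(1-u)(1-v)/y}\,dy.
\]
The right side is symmetric in $(u,v)$, so
\begin{equation}
\label{eq:MY}
(\Xi+\Gamma,\;1/\Xi)\overset{d}{=}(1/\Xi,\;\Xi+\Gamma).
\end{equation}
This is a form of the identities of \citet{LetacSeshadri1983} and \citet{MatsumotoYor2001}.

Let $X^*=\Xi^{1/2}\xi_1$, $\beta=1/\Xi$ and $V=\Gamma^{1/2}\xi_2$. Then $M_Z=e^w\,\E[e^{u(\Xi+\Gamma)+v/\Xi}]$, so again $(X,Y)\overset d=(Y,X)$. The rival slope is $\Xi$, whose distribution differs from that of $\beta$ because $\E[1/\Xi]=\E[\Xi]+\omega$. Here $\kappa=\lambda_1=-\lambda_2=1/\omega$. For $\omega=1$ the measurement error is multivariate Laplace.
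\end{example}

\begin{example}[Theorem~\ref{thm:main}(i) fails for $T=2$]
Take $\Xi$ and $\Gamma$ from Example~\ref{ex:gamma}. Let $\zeta$ be independent of them and equal to $1$ or $2$ with probabilities $1/3$ and $2/3$. Consider
\begin{align*}
X^*&=(\Xi,\zeta)',&\beta&=1/(\Xi\zeta),&V&=(\Gamma,0)',&U&=0,\\
\widetilde X^*&=(1/\Xi,\zeta)',&\widetilde\beta&=\Xi/\zeta,&\widetilde V&=0,&\widetilde U&=(0,\Gamma)'.
\end{align*}
By \eqref{eq:MY} the two structures generate the same data. The means of $\log\beta$ and $\log\widetilde\beta$ differ, since $\E\log(1/\Xi)=\E\log(\Xi+\Gamma)>\E\log\Xi$. For every $c>0$, the third cumulants of $\log\widetilde\beta$ and $\log(c/\beta)$ differ, since that of $\log\zeta$ is nonzero. So $\widetilde\beta$ is distributed neither as $\beta$ nor as $c/\beta$.
\end{example}

\section{Estimation of $F_\beta$}
\label{sec:estimation}

Theorem~\ref{thm:main} places no rank condition on rivals, so an estimator can search over a closed set of structures. Fix constants $\eta>0$ and $C$ such that $\E e^{\eta\|S\|}$, $\E e^{\eta\|V\|}$ and $\E e^{\eta\|U\|}$ are all less than $C$. Let $\Theta$ be the set of classical structures for which these three moments are at most $C$. Let $\Theta_N\subset\Theta$ contain those in which $S$, $V$ and $U$ each have at most $N$ support points.

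Write $\varphi_\vartheta$ for the characteristic function of $Z$ under the structure $\vartheta$, and $\widehat\varphi_N$ for the empirical characteristic function of an i.i.d.\ sample of size $N$. For a finite measure $\nu$ with full support on $\R^{2T}$, let $\widehat\vartheta_N$ minimize
\[
\int|\varphi_\vartheta-\widehat\varphi_N|^2\,d\nu
\]
over $\Theta_N$, up to an error that tends to zero. Let $\widehat F_\beta$ be the distribution of the slope under $\widehat\vartheta_N$, with slope zero assigned to $S=0$.

\begin{prop}
\label{prop:consistency}
Under the assumptions of Theorem~\ref{thm:main}, the following hold almost surely. (i) If there is no classical rival, $\widehat F_\beta$ converges weakly to $F_\beta$. (ii) If $\Pr(\beta=0)=0$, the mass that $\widehat F_\beta$ puts on $(-\infty,0)$ converges to $\Pr(\beta<0)$, whether or not a rival exists.
\end{prop}

\begin{proof}
See Appendix~\ref{app:consistency}.
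\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Regular CRC designs can identify the distribution of slopes without exact observation of the regressors. With one regressor, four waves and classical errors, and under our moment and rank conditions, the only possible ambiguity is a reversal of the slopes. It arises only in an explicit exceptional family and leaves the share of negative slopes unchanged. With several regressors, or with error sources common to regressors and outcome, point identification is generic in every regular design.

We have not described the exceptions for $T=2$, for $p>1$ or for correlated errors. Our proofs use exponential moments, and we give no convergence rates or inference procedures. These questions remain open.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Fix a classical rival. On a product $B$ of two small open balls around the origin, define the analytic functions
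\[
a(s)=\log\frac{M_V(s)}{M_{\widetilde V}(s)},\qquad b(t)=\log\frac{M_U(t)}{M_{\widetilde U}(t)}.
\]
By \eqref{eq:factor}, $\widetilde M=Me^{a+b}$. Let $\alpha(s)$ and $\gamma(t)$ be the gradients of $a$ and $b$, and let $H(s)$ and $J(t)$ be their Hessians. Since $a(0)=b(0)=0$ and the structures differ, $\alpha$ and $\gamma$ are not both identically zero.

Write $M_s,M_t$ for the partial gradients of $M$, and $M_{ss},M_{st},M_{tt}$ for the blocks of its Hessian. By \eqref{eq:john}, both $M_{st}$ and
\[
\widetilde M_{st}=e^{a+b}\,(M_{st}+\alpha M_t'+M_s\gamma'+M\alpha\gamma')
\]
are symmetric matrices. Therefore
\begin{equation}
\label{eq:key}
\alpha\wedge M_t+M_s\wedge\gamma+M\,\alpha\wedge\gamma=0\qquad\text{on }B.
\end{equation}
This equation is unchanged when $(s,a)$ and $(t,b)$ exchange roles. By Assumption~\ref{as:rank}, the Hessian of $M$ is positive definite on $B$. We refer to this fact as \emph{positivity}.

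\medskip
\noindent\emph{Step 1. The matrix $\alpha(s)\wedge\gamma(t)$ is not identically zero.}

Suppose that it is. By symmetry we may assume that $e=\gamma(t_0)\ne0$ for some $t_0$. Then $\alpha(s)=a_1(s)e$ for a scalar function $a_1$. Take a nonzero $n\perp e$.

If $\alpha\equiv0$, multiplying \eqref{eq:key} by $n$ gives $n'M_s(s,t_0)=0$ for all $s$. Hence $n'M_{ss}n=0$, contrary to positivity.

Otherwise $\gamma(t)=b_1(t)e$ for all $t$. Then $Hn=Jn=0$, so $a_1$ and $b_1$ are constant in the direction $n$. Multiplying \eqref{eq:key} by $n$ gives $\mathcal DM=0$, where $\mathcal D=a_1n'\nabla_t-b_1n'\nabla_s$. Since $\mathcal D$ annihilates its own coefficients,
\[
0=\mathcal D^2M=\E\big[(a_1n'Y^*-b_1n'X^*)^2e^{z\cdot S}\big].
\]
At $t=t_0$ this contradicts Assumption~\ref{as:rank}.

By analyticity, $O=\{z\in B:\alpha\wedge\gamma\ne0\}$ is open and dense in $B$. On $O$ let $\Pi=\spn(\alpha,\gamma)$. From now on $n$ denotes a nonzero vector orthogonal to $\Pi$ at the point under consideration. Such vectors exist because $T\ge3$, and $n$ is held fixed in differentiation.

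\medskip
\noindent\emph{Step 2. Relations between second derivatives.}

Multiplying \eqref{eq:key} by $n$ gives $(n'M_t)\alpha=(n'M_s)\gamma$, so $n'M_s=n'M_t=0$. Hence, on $O$,
\begin{equation}
\label{eq:span}
M_s=c_{11}\alpha+c_{12}\gamma,\qquad M_t=c_{21}\alpha+c_{22}\gamma,
\end{equation}
with analytic coefficients. Take inner products with $n$, then take gradients, and use the symmetry of $M_{st}$. This yields
\begin{equation}
\label{eq:second}
M_{ss}n=c_{11}Hn,\qquad M_{tt}n=c_{22}Jn,\qquad M_{st}n=c_{12}Jn=c_{21}Hn.
\end{equation}
By positivity, $n'Hn\ne0$ and $n'Jn\ne0$. We record three consequences.

(a) \emph{Fix $(s,t_0)\in O$. As $t$ ranges over any neighborhood of $t_0$, the spaces $\Pi(s,t)^\perp$ cover a nonempty relatively open subset of $\alpha(s)^\perp$.} Take a nonzero $n_0\perp\Pi(s,t_0)$. The function $(x,\tau)\mapsto x'\gamma(t_0+\tau n_0)$ vanishes at $(n_0,0)$, where its $\tau$-derivative is $n_0'Jn_0\ne0$. By the implicit function theorem, every $x$ near $n_0$ is orthogonal to $\gamma(t)$ for some $t$ near $t_0$.

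(b) \emph{The coefficients $c_{12}$ and $c_{21}$ are both nonzero on some open subset of $O$.} By \eqref{eq:second} they vanish together. Suppose that they vanish on an open set. There $M_s=c_{11}\alpha(s)$, and differentiating in $t$ gives $M_{st}x=0$ for all $x\perp\alpha$. Likewise $M_{st}x=0$ for all $x\perp\gamma$. These two hyperplanes span $\R^T$, so $M_{st}=0$. Two more derivatives give $\E[(X_j^*Y_j^*)^2e^{z\cdot S}]=0$ for every $j$. Since $Y^*=X^*\beta$, this forces $Y^*=0$, contrary to Assumption~\ref{as:rank}.

(c) \emph{Let $\partial_n$ be the derivative in $s$ along $n$. Then $\partial_nc_{12}=\partial_nc_{21}=0$.} Applying $\partial_n$ to \eqref{eq:span} gives
\begin{align*}
M_{ss}n&=(\partial_nc_{11})\alpha+(\partial_nc_{12})\gamma+c_{11}Hn,\\
M_{st}n&=(\partial_nc_{21})\alpha+(\partial_nc_{22})\gamma+c_{21}Hn.
\end{align*}
Compare with \eqref{eq:second}, and use the linear independence of $\alpha$ and $\gamma$.

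\medskip
\noindent\emph{Step 3. The functions $a$ and $b$ depend on quadratic indices with a common matrix.}

Work on a product of two small balls in $O$ on which $c_{12}c_{21}\ne0$, and set $r=c_{21}/c_{12}$. By \eqref{eq:second}, the symmetric matrix $J-rH$ annihilates $\Pi^\perp$. Hence
\begin{equation}
\label{eq:pencil}
J-rH=d_1\alpha\alpha'+d_2(\alpha\gamma'+\gamma\alpha')+d_3\gamma\gamma'
\end{equation}
with analytic coefficients. Apply $\partial_n$ and multiply by $n$. Since $J$ does not depend on $s$, and $\partial_nr=0$ by (c),
\begin{equation}
\label{eq:third}
-r\,D^3a(n,n,\cdot)=(n'Hn)(d_1\alpha+d_2\gamma).
\end{equation}
In particular $D^3a(n,n,n)=0$. By (a), the cubic form $x\mapsto D^3a(s)(x,x,x)$ vanishes on all of $\alpha(s)^\perp$. By polarization, so does the trilinear form. Pairing \eqref{eq:third} with a vector orthogonal to $\alpha$ but not to $\gamma$ gives $d_2=0$.

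A cubic form that vanishes on a hyperplane is divisible by the corresponding linear form. Thus
\begin{equation}
\label{eq:divide}
D^3a(s)(x,x,x)=(\alpha(s)'x)\,(x'K(s)x),\qquad x\in\R^T,
\end{equation}
for a unique symmetric matrix $K(s)$, which is analytic in $s$. Let $x,y\perp\alpha(s)$. Differentiating \eqref{eq:divide} in $s$ along $y$ gives
\[
D^4a(y,x,x,x)=(y'Hx)(x'Kx).
\]
In particular, $D^4a(x,x,x,x)=(x'Hx)(x'Kx)$ on $\alpha^\perp$. Differentiate this last identity in $x$ along $y$ and compare with the display. The result is
\[
(y'Hx)(x'Kx)=(x'Hx)(y'Kx).
\]
So $x'Kx/x'Hx$ is locally constant on the nonempty relatively open set $\{x\perp\alpha:x'Hx\ne0\}$. Since both forms are polynomials, $x'Kx=3\chi(s)\,x'Hx$ on $\alpha^\perp$ for some scalar $\chi(s)$. Differentiating \eqref{eq:divide} in $x$ at $x=n$ now gives
\begin{equation}
\label{eq:chi}
D^3a(n,n,\cdot)=\chi(s)\,(n'Hn)\,\alpha.
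\end{equation}
By \eqref{eq:third}, $-d_1/r=\chi(s)$ depends on $s$ alone. The same argument with the roles exchanged, which replaces $r$ by $1/r$, shows that $d_3$ depends on $t$ alone. Equation \eqref{eq:pencil} becomes
\[
J(t)-d_3(t)\gamma\gamma'=r(s,t)\,\big(H(s)-\chi(s)\alpha\alpha'\big).
\]
The left side is nonzero and free of $s$, and the bracket is free of $t$. Both are therefore multiples of one constant symmetric matrix $Q$:
\begin{equation}
\label{eq:HJ}
H=\mu_1(s)Q+\chi(s)\alpha\alpha',\qquad J=\mu_2(t)Q+d_3(t)\gamma\gamma'.
\end{equation}
Here $\mu_1$ and $\mu_2$ are analytic and nonzero, and $n'Qn\ne0$.

Differentiating \eqref{eq:HJ} gives $D^3a(n,n,\cdot)=(n'Qn)\nabla\mu_1$. Comparison with \eqref{eq:chi} shows that $\nabla\mu_1=\chi\mu_1\alpha$. The Jacobian of $\alpha/\mu_1$ is then $(H-\chi\alpha\alpha')/\mu_1=Q$. The same holds for $\gamma/\mu_2$. Hence, for constant vectors $k_1$ and $k_2$,
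\[
\alpha=\mu_1f,\qquad\gamma=\mu_2g,\qquad\text{where}\quad f=Qs+k_1,\quad g=Qt+k_2.
\]
Define $u,v,w$ by \eqref{eq:uvw}. Since $\nabla u=f$ and $\nabla v=g$, locally $a$ is a function of $u$ and $b$ is a function of $v$. Write their derivatives as $\mu_1=1/\ell_1(u)$ and $\mu_2=1/\ell_2(v)$.

\medskip
\noindent\emph{Step 4. Reduction to three variables.}

By \eqref{eq:second} and \eqref{eq:HJ}, $c_{12}\mu_2=c_{21}\mu_1$. Since $\nabla_sw=g$ and $\nabla_tw=f$, equation \eqref{eq:span} says that $dM$ is a linear combination of $du$, $dv$ and $dw$. These differentials are independent because $f\wedge g\ne0$. So locally $M=\Phi(u,v,w)$ with $\Phi$ analytic, and
\begin{equation}
\label{eq:gradPhi}
M_s=\Phi_uf+\Phi_wg,\qquad M_t=\Phi_wf+\Phi_vg,\qquad M_{st}-M_{st}'=(\Phi_{uv}-\Phi_{ww})\,f\wedge g.
\end{equation}
Equations \eqref{eq:john} and \eqref{eq:key} become
\begin{equation}
\label{eq:system}
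\Phi_{uv}=\Phi_{ww},\qquad \ell_1(u)\Phi_u+\ell_2(v)\Phi_v+\Phi=0.
\end{equation}

The derivatives of $\Phi$ are moments. Put $h=n'Qn\ne0$ and $A=n'X^*$. Because $n\perp f,g$,
\begin{equation}
\label{eq:slice}
M(s+\sigma n,\,t+\tau n)=\Phi\big(u+\tfrac12h\sigma^2,\;v+\tfrac12h\tau^2,\;w+h\sigma\tau\big).
\end{equation}
By the first equation in \eqref{eq:system}, a derivative $\partial_u^{i_1}\partial_v^{i_2}\partial_w^{i_3}\Phi$ depends only on its order $m$ and on $j=2i_2+i_3$. Call it $\Phi_{m,j}$. The terms of degree $2m$ in $(\sigma,\tau)$ on the right of \eqref{eq:slice} are
\[
\frac{h^m}{2^mm!}\,(\sigma^2\partial_u+2\sigma\tau\partial_w+\tau^2\partial_v)^m\Phi
=\frac{h^m}{2^mm!}\sum_{j=0}^{2m}\binom{2m}{j}\sigma^{2m-j}\tau^j\,\Phi_{m,j}.
\]
Comparing coefficients with the left side gives
\begin{equation}
\label{eq:moments}
\E\big[A^{2m}\beta^je^{z\cdot S}\big]=(2m-1)!!\;h^m\,\Phi_{m,j},\qquad 0\le j\le2m.
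\end{equation}
In particular $\Phi_{uv}=\Phi_{2,2}>0$, because $A\beta=n'Y^*$ is not almost surely zero.

Apply $\partial_u\partial_v-\partial_w^2$ to the second equation in \eqref{eq:system}. This gives $(\ell_1'(u)+\ell_2'(v))\,\Phi_{uv}=0$, where primes denote derivatives. Therefore
\[
\ell_1=\lambda_1-\kappa u,\qquad \ell_2=\lambda_2+\kappa v
\]
for some constants $\lambda_1,\lambda_2,\kappa$. This is \eqref{eq:first-order}.

\medskip
\noindent\emph{Step 5. Proof of (iii).}

The identities $\ell_1\alpha=f$ and $\ell_2\gamma=g$ extend to all of $B$ by analyticity. They imply that $\ell_1e^{\kappa a}$ and $\ell_2e^{-\kappa b}$ have zero gradient, so
\[
\ell_1=\lambda_1e^{-\kappa a},\qquad\ell_2=\lambda_2e^{\kappa b}\qquad\text{on }B.
\]
Neither $\ell_1$ nor $\ell_2$ is identically zero. Hence $\lambda_1\lambda_2\ne0$, the $\ell_j$ never vanish on $B$, and $e^a=G_1$ and $e^b=G_2$. This gives \eqref{eq:rival}. It also shows that $O=\{z\in B:f\wedge g\ne0\}$ and that $H$ and $J$ have the form \eqref{eq:HJ} throughout $O$. Since \eqref{eq:span} and \eqref{eq:second} hold on $O$, Step~4 applies near every point of $O$, with the same constants.

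Near such a point $\widetilde M=\widetilde\Phi(u,v,w)$, where $\widetilde\Phi=\Phi e^{a+b}$. By \eqref{eq:system},
\[
0\le n'\widetilde M_{ss}n=h\widetilde\Phi_u=-\frac{\ell_2}{\ell_1}\,e^{a+b}\,h\Phi_v,
\]
while $h\Phi_v=n'M_{tt}n>0$. So $\ell_1\ell_2<0$, and hence $\lambda_1\lambda_2<0$. The signal is exceptional.

Conversely, suppose that the signal is exceptional and that the functions in \eqref{eq:rival} are MGFs. By \eqref{eq:gradPhi} and \eqref{eq:first-order},
\[
\ell_2\,f\wedge M_t+\ell_1\,M_s\wedge g+M\,f\wedge g=0
\]
on an open set, and hence near the origin. Dividing by $\ell_1\ell_2$ gives \eqref{eq:key} for $a=\log G_1$ and $b=\log G_2$. So $\widetilde M_{st}$ is symmetric, that is, $\E[(\widetilde X^*\wedge\widetilde Y^*)e^{z\cdot\widetilde S}]=0$ near the origin. By uniqueness of Laplace transforms, $\widetilde S\in\mathcal V$ almost surely. Thus \eqref{eq:rival} defines a classical structure with the same $M_Z$. It is a rival because $G_1$ is not constant.

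\medskip
\noindent\emph{Step 6. Proof of (i).}

Call a pair $(z,n)$ \emph{good} if $z\in O$, $n\perp\Pi(z)$ and $\Pr(n'X^*=0)=0$. Every nonempty open subset of $O$ contains the $z$ of a good pair. To see this, take $z_0$ in the subset and a nonzero $n_0\perp\Pi(z_0)$. Since $n_0'Qn_0\ne0$, every $n$ near $n_0$ is orthogonal to $\Pi(s_0+\sigma n_0,\,t_0+\tau n_0)$ for suitable small $\sigma$ and $\tau$. Since $X^*\ne0$ almost surely, Fubini's theorem gives $\Pr(n'X^*=0)=0$ for Lebesgue-almost every $n$.

Fix a good pair. Evaluate $\ell_1$ and $\ell_2$ at $z$, and put $\rho=(-\ell_1/\ell_2)^{1/2}$. In the local coordinates $(a,b,w)$, the second equation in \eqref{eq:system} reads $\Phi_a+\Phi_b+\Phi=0$. Hence, for small $x$,
\begin{equation}
\label{eq:shift}
\Phi(a+x,b+x,w)=e^{-x}\,\Phi(a,b,w).
\end{equation}
Let $F(y)=\int_0^y(1-\kappa x)^{-1}dx$. Moving from $z$ to $(s+\sigma n,t+\tau n)$ changes the coordinates by
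\[
\Delta a=F\Big(\frac{h\sigma^2}{2\ell_1}\Big),\qquad
\Delta b=-F\Big(\frac{h\rho^2\tau^2}{2\ell_1}\Big),\qquad \Delta w=h\sigma\tau.
\]
Replacing $(\sigma,\tau)$ by $(\rho\tau,\sigma/\rho)$ turns these increments into $(-\Delta b,-\Delta a,\Delta w)$. This is the shift in \eqref{eq:shift} with $x=-\Delta a-\Delta b$. Therefore
\[
\frac{M(s+\rho\tau n,\;t+\sigma n/\rho)}{M(s,t)}
=e^{\Delta a+\Delta b}\,\frac{M(s+\sigma n,\,t+\tau n)}{M(s,t)}
=\frac{\widetilde M(s+\sigma n,\,t+\tau n)}{\widetilde M(s,t)}
\]
for all small $\sigma$ and $\tau$. Both ends are MGFs in $(\sigma,\tau)$. So, under the two signal distributions tilted by $z$,
\[
(n'\widetilde X^*,\;n'\widetilde Y^*)\overset d=(n'Y^*/\rho,\;\rho\,n'X^*).
\]
The second coordinate is almost surely nonzero. Hence $\widetilde S\ne0$ almost surely, and its slope is $n'\widetilde Y^*/n'\widetilde X^*$. The tilted distribution of $\widetilde\beta$ thus equals the tilted distribution of $\rho^2/\beta$.

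Now let $z\to0$ along good pairs. The tilted distributions converge in total variation to the untilted ones, and $\rho^2\to c=-\lambda_1/\lambda_2$. Taking weak limits on the one-point compactification $\R\cup\{\infty\}$ gives $\widetilde\beta\overset d=c/\beta$.

\medskip
\noindent\emph{Step 7. Proof of (ii).}

Suppose that there is a second classical rival, and mark its objects with a bar. By \eqref{eq:gradPhi}, $M_s\wedge M_t=(\Phi_u\Phi_v-\Phi_w^2)\,f\wedge g$ on $O$. This is nonzero by \eqref{eq:moments} with $m=1$ and positivity. So $\Pi=\spn(M_s,M_t)=\bar\Pi$ on the nonempty open set $O\cap\bar O$.

By Step~2(a), $\bar\alpha(s)$ is orthogonal to a relatively open subset of $\alpha(s)^\perp$, so it is parallel to $\alpha(s)$. Likewise $\bar\gamma$ is parallel to $\gamma$. Thus $\bar a$ and $\bar b$ are locally functions of the same indices $u$ and $v$, with nonzero derivatives. The argument of Step~4 then applies to the second rival with the same $\Phi$. We obtain $\mathcal L\Phi=\bar{\mathcal L}\Phi=-\Phi$, where
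\[
\mathcal L=(\lambda_1-\kappa u)\partial_u+(\lambda_2+\kappa v)\partial_v,\qquad
\bar{\mathcal L}=(\bar\lambda_1-\bar\kappa u)\partial_u+(\bar\lambda_2+\bar\kappa v)\partial_v.
\]
These operators differ because the rivals do.

We claim that $(\delta_1\partial_u+\delta_2\partial_v)\Phi=0$ for some constants $(\delta_1,\delta_2)\ne0$. If $\kappa=\bar\kappa$, use $\mathcal L-\bar{\mathcal L}$. Otherwise put $e_j=\kappa\bar\lambda_j-\bar\kappa\lambda_j$. The operator $\kappa\bar{\mathcal L}-\bar\kappa\mathcal L=e_1\partial_u+e_2\partial_v$ maps $\Phi$ to $(\bar\kappa-\kappa)\Phi\ne0$, so $(e_1,e_2)\ne0$. The commutator $\mathcal L\bar{\mathcal L}-\bar{\mathcal L}\mathcal L=e_1\partial_u-e_2\partial_v$ annihilates $\Phi$, which proves the claim.

Apply $\delta_1\partial_u+\delta_2\partial_v$ twice, and use \eqref{eq:moments} at a good pair. This gives
\[
\E\big[A^4(\delta_1+\delta_2\beta^2)^2e^{z\cdot S}\big]=0.
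\]
Since $A\ne0$ almost surely, $\beta^2$ is almost surely constant. \qed

\subsection{Proof of Corollary \ref{cor:point}}
\label{app:cor}

Suppose that a classical rival exists, and keep the notation of Appendix~\ref{app:main}.

\medskip
\noindent\emph{Case (a).} We first show that $\rank Q\ge T-1$. Otherwise $\ker Q\times\ker Q$ has dimension at least four. It then contains a nonzero $(e_1,e_2)$ with $k_1'e_1=k_2'e_2=k_2'e_1+k_1'e_2=0$. The indices $u,v,w$, and hence $M$, are constant in this direction, contrary to positivity.

By \eqref{eq:gradPhi}, $f\wedge M_s+g\wedge M_t=0$ on $O$. By analytic continuation this holds at $t=0$ for every purely imaginary $s$. Fourier inversion gives, for every smooth compactly supported $\phi$,
\[
\E\big[(Q\nabla\phi(X^*))\wedge X^*+\phi(X^*)\,(k_1\wedge X^*+k_2\wedge Y^*)\big]=0.
\]
Let $x_0$ be an atom of $X^*$. It is nonzero by Assumption~\ref{as:basic}(ii). Use the test function $\epsilon\phi((x-x_0)/\epsilon)$ and let $\epsilon\to0$. Dominated convergence gives $(Q\nabla\phi(0))\wedge x_0=0$. Since $\nabla\phi(0)$ is arbitrary, $\rank Q\le1<T-1$, a contradiction.

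\medskip
\noindent\emph{Cases (b) and (c).} For $m\ge1$, apply $\partial_u^m$ and $\partial_u^{m-1}\partial_v$ to \eqref{eq:first-order}, and use \eqref{eq:moments}. Let $z\to0$ in $O$, with unit vectors $n\perp\Pi(z)$ converging to some $n_0$. With $A=n_0'X^*$ and $h=n_0'Qn_0$, we obtain
\begin{equation}
\label{eq:recursion}
\E\big[A^{2m+2}\beta^j(\lambda_1+\lambda_2\beta^2)\big]+(2m+1)\,h\,\big(1+\kappa(j-m)\big)\,\E[A^{2m}\beta^j]=0,\qquad j=0,2.
\end{equation}
Also $\E[A]=\E[A\beta]=0$, because $n'M_s=n'M_t=0$. So $A$ is independent of $\beta$ in case (b), as it is in case (c). In both cases $\beta$ has all moments, since $A\beta$ does and $A$ is not almost surely zero. In both cases $\Var(\beta^2)>0$.

Put $\theta_m=\E[A^{2m+2}]/((2m+1)\E[A^{2m}])>0$ and $e_j=\lambda_1+\lambda_2\E[\beta^{j+2}]/\E[\beta^j]$. Then \eqref{eq:recursion} gives, for all $m\ge1$,
\[
\theta_me_0=-h(1-\kappa m),\qquad\theta_m(e_2-e_0)=-2h\kappa.
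\]
Now $e_2-e_0=\lambda_2\Var(\beta^2)/\E[\beta^2]\ne0$. The second equation therefore shows that $h\kappa\ne0$ and that $\theta_m$ does not depend on $m$. The first then gives $h\kappa=0$, a contradiction.

\medskip
\noindent\emph{Case (d).} Equation \eqref{eq:closed} holds for every classical structure, and invertibility persists near $s$. So $\nabla\log M_V=\nabla\log M_{\widetilde V}$ on an open set, and $\alpha\equiv0$ by analyticity. This contradicts Step~1.

\medskip
Finally, if $\E|\beta|^{-1}=\infty$, then by Theorem~\ref{thm:main}(i) no classical rival has an integrable slope. \qed

\subsection{Proof of Theorem \ref{thm:generic}}
\label{app:generic}

We use three standard facts about semialgebraic sets \citep[Sections 2.2, 2.8 and 9.3]{BCR1998}. A projection of a semialgebraic set is semialgebraic and has no larger dimension. A semialgebraic set whose fibers over $\R^q$ have dimension at most $r$ has dimension at most $q+r$. A semialgebraic subset of $\R^q$ of dimension less than $q$ lies in the zero set of a nonzero polynomial.

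Let $\mathcal F_k$ be the space of restrictions to $\mathcal V$ of polynomials of degree at most $k$. Three properties of $\mathcal V$ are needed.
\begin{itemize}
\item It is a cone. If a polynomial vanishes on $\mathcal V$, so does each homogeneous part.
\item It is the image of matrix multiplication on $\R^{T\times p}\times\R^{p\times(p+1)}$. A product of polynomials therefore vanishes on $\mathcal V$ only if one factor does.
\item As $(x,xb)$ ranges over $\mathcal V$, the entries of $x$ and the first $p$ entries of $xb$ cover an open subset of $\R^d$. No nonzero polynomial in these $d$ entries vanishes on $\mathcal V$.
\end{itemize}
Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in these $d$ entries. Its dimension is $\binom{k+d}{d}$.

\medskip
\noindent\emph{Step 1. A rival imposes linear restrictions on tilted moments.}

Suppose that the true structure and a rival each have at most $L$ sources. Vectorize all matrices. Near the origin $\widetilde M=Me^\theta$, where
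\[
\theta(z)=\sum_{l=1}^{2L}\theta_l(\Lambda_l'z).
\]
Here each $\Lambda_l$ has $d-1$ orthonormal columns, whose span contains the range of one source, and each $\theta_l$ is analytic. The structures differ, so $\theta$ is not constant. Hence there are points $z$ arbitrarily close to the origin with $\delta=\nabla\theta(z)\ne0$. Fix one.

Let $\theta_z(\zeta)=\theta(z+\zeta)-\theta(z)$. The Taylor series of $e^{\theta_z}$ defines a differential operator $e^{\theta_z(\partial)}$ on polynomials, with only finitely many terms acting on each. The MGFs of the two tilted signals differ by the factor $e^{\theta_z}$. By Leibniz's rule, for every polynomial $\phi$,
\[
\E_z[\phi(\widetilde S)]=\E_z\big[(e^{\theta_z(\partial)}\phi)(S)\big].
\]
Let $\Delta$ be a minor of order $p+1$, so that $\Delta$ vanishes on $\mathcal V$. For $\psi\in\mathcal P_k$, let $\mathcal T\psi$ be the restriction of $e^{\theta_z(\partial)}(\Delta\psi)$ to $\mathcal V$. Taking $\phi=\Delta\psi$ gives
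\begin{equation}
\label{eq:restrictions}
\E_z[(\mathcal T\psi)(S)]=0\qquad\text{for all }\psi\in\mathcal P_k.
\end{equation}

\medskip
\noindent\emph{Step 2. For a suitable minor, the restrictions are linearly independent.}

Expand $e^{\theta_z(\partial)}(\Delta\psi)$ by Leibniz's rule. The terms in which $\Delta$ is not differentiated vanish on $\mathcal V$. Therefore
\[
\mathcal T\psi=(\partial_\delta\Delta)\,\psi+(\text{terms of degree less than }p+\deg\psi)\qquad\text{on }\mathcal V,
\]
where $\partial_\delta$ is the derivative along $\delta$. In particular, $\mathcal T$ maps $\mathcal P_k$ into $\mathcal F_{k+p}$.

Some entry $\delta_{ij}$ is nonzero. Choose $\Delta$ with row $i$ among its rows. Consider a matrix whose row $i$ and column $j$ vanish, and whose remaining $p\times p$ block in the rows of $\Delta$ is the identity. It lies in $\mathcal V$, and $\partial_\delta\Delta=\pm\delta_{ij}$ there. So $\partial_\delta\Delta$ does not vanish on $\mathcal V$. By the three properties above, $\mathcal T\psi\ne0$ whenever $\psi\ne0$. Thus $\mathcal T$ is injective.

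\medskip
\noindent\emph{Step 3. Counting dimensions.}

The map $\mathcal T$ depends on the two error distributions and on $z$ only through a finite vector $\pi$. This vector consists of the matrices $\Lambda_l$ and the Taylor coefficients of each $\theta_l$ at $\Lambda_l'z$ of orders $1$ to $k+p+1$. Both $\mathcal T$ and $\delta$ are polynomial in $\pi$, and
\[
\dim\pi\le2L\Big[(d-1)\,T(p+1)+\binom{k+p+d}{d-1}\Big]=O(k^{d-1}).
\]
Fix $k$ so large that this bound is less than $\binom{k+d}{d}$.

For each minor $\Delta$, consider the pairs $(\pi,\ell)$ such that $\mathcal T$ is injective and the linear functional $\ell\in\mathcal F_{k+p}^*$ annihilates its range. They form a semialgebraic set. Each nonempty fiber over $\pi$ is a subspace of codimension $\binom{k+d}{d}$. Let $\mathcal B$ be the union, over the finitely many minors, of the projections of these sets onto $\mathcal F_{k+p}^*$. Then $\dim\mathcal B<\dim\mathcal F_{k+p}^*$, so a nonzero polynomial $R_L$ vanishes on $\mathcal B$. Since $\mathcal B$ is a cone, $R_L$ can be taken to be homogeneous.

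A signal distribution $P$ defines an element of $\mathcal F_{k+p}^*$ by integration. Thus $R_L(P)$ is a polynomial in the moments of $P$ of order at most $k+p$. If a rival exists, \eqref{eq:restrictions} and Step~2 show that $R_L$ vanishes at tilts of $P$ by frequencies arbitrarily close to zero. By continuity, $R_L(P)=0$. This proves (i).

\medskip
\noindent\emph{Step 4. Genericity.}

Let $\mathcal K$ be a closed ball of pairs $(x,b)$ on which $\rank x=p$. A polynomial that vanishes at $(x,xb)$ for all $(x,b)\in\mathcal K$ vanishes at all points of this form, and these are dense in $\mathcal V$. The corresponding point evaluations therefore span $\mathcal F_{k+p}^*$, and their positive combinations have nonempty interior. By homogeneity, $R_L$ is nonzero at some probability distribution on $\mathcal K$.

Along the segment joining this distribution to any other, $R_L$ is a nonzero polynomial in the mixing weight. Hence $\{R_L\ne0\}$ is open and dense among the distributions on $\mathcal K$, in the weak topology. That space is compact and metrizable, so Baire's theorem gives a $P_0$ with $R_L(P_0)\ne0$ for all $L$. For any $P$, each map $\epsilon\mapsto R_L((1-\epsilon)P+\epsilon P_0)$ is a polynomial that is nonzero at $\epsilon=1$. It has finitely many roots, which proves (ii). \qed

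\subsection{Proof of Proposition \ref{prop:consistency}}
\label{app:consistency}

The set $\Theta$ is weakly compact, because the moment bounds give tightness and are preserved under weak limits, and $\mathcal V$ is closed. The map $\vartheta\mapsto\varphi_\vartheta\in L^2(\nu)$ is continuous by dominated convergence. For the same reason, $\widehat\varphi_N$ converges almost surely in $L^2(\nu)$ to the true characteristic function.

The true structure is a limit of elements of $\Theta_N$. For example, take the empirical distributions of a typical sequence of latent draws; these eventually satisfy the moment bounds by the strong law of large numbers. The minimized criterion therefore tends to zero. So every limit point of $\widehat\vartheta_N$ is the true structure or a classical rival.

By Assumption~\ref{as:basic}(ii) and Theorem~\ref{thm:main}(i), no such limit has mass at $S=0$. The slope is a continuous map from $\mathcal V\setminus\{0\}$ to $\R\cup\{\infty\}$, so the continuous mapping theorem gives (i). If $\Pr(\beta=0)=0$, every limiting slope distribution has no mass at $0$ or $\infty$, and gives mass $\Pr(\beta<0)$ to $(-\infty,0)$. The portmanteau theorem then gives (ii). \qed

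\begin{thebibliography}{99}

\bibitem[Arellano and Bonhomme(2012)]{ArellanoBonhomme2012}
M.~Arellano and S.~Bonhomme. Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies}, 79:987--1020, 2012.

\bibitem[Ben-Moshe(2021)]{BenMoshe2021}
D.~Ben-Moshe. Identification of linear regressions with errors in all variables. \emph{Econometric Theory}, 37:633--663, 2021.

\bibitem[Bochnak et~al.(1998)]{BCR1998}
J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Botosaru and Powell(2026a)]{BotosaruPowell2026a}
I.~Botosaru and J.~L. Powell. Correlated random coefficient distributions in linear panel models. arXiv:2605.21367, 2026a.

\bibitem[Botosaru and Powell(2026b)]{BotosaruPowell2026b}
I.~Botosaru and J.~L. Powell. Moments of random coefficients in short panels. arXiv:2608.31085, 2026b.

\bibitem[Bouis and Haddad(1992)]{BouisHaddad1992}
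H.~E. Bouis and L.~J. Haddad. Are estimates of calorie-income elasticities too high? A recalibration of the plausible range. \emph{Journal of Development Economics}, 39:333--364, 1992.

\bibitem[Capitao-Miniconi and Gassiat(2023)]{CapitaoGassiat2023}
J.~Capitao-Miniconi and \'E.~Gassiat. Deconvolution of spherical data corrupted with unknown noise. \emph{Electronic Journal of Statistics}, 17, 2023. arXiv:2203.00654.

\bibitem[Chamberlain(1992)]{Chamberlain1992}
G.~Chamberlain. Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60:567--596, 1992.

\bibitem[Frisch(1934)]{Frisch1934}
R.~Frisch. \emph{Statistical Confluence Analysis by Means of Complete Regression Systems}. University Institute of Economics, Oslo, 1934.

\bibitem[Gassiat et~al.(2022)]{Gassiat2022}
\'E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50:303--323, 2022.

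\bibitem[Graham and Powell(2012)]{GrahamPowell2012}
B.~S. Graham and J.~L. Powell. Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica}, 80:2105--2152, 2012.

\bibitem[Griliches and Hausman(1986)]{GrilichesHausman1986}
Z.~Griliches and J.~A. Hausman. Errors in variables in panel data. \emph{Journal of Econometrics}, 31:93--118, 1986.

\bibitem[Hayakawa and Yamagata(2022)]{HayakawaYamagata2022}
K.~Hayakawa and T.~Yamagata. Linear panel regression models with non-classical measurement error: An application to investment equations. ISER Discussion Paper 1188, Osaka University, 2022.

\bibitem[John(1938)]{John1938}
F.~John. The ultrahyperbolic differential equation with four independent variables. \emph{Duke Mathematical Journal}, 4:300--322, 1938.

\bibitem[Kotlarski(1967)]{Kotlarski1967}
I.~Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics}, 20:69--76, 1967.

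\bibitem[Laage(2024)]{Laage2024}
L.~Laage. A correlated random coefficient panel model with time-varying endogeneity. \emph{Journal of Econometrics}, 242, 2024. arXiv:2003.09367.

\bibitem[Letac and Seshadri(1983)]{LetacSeshadri1983}
G.~Letac and V.~Seshadri. A characterization of the generalized inverse Gaussian distribution by continued fractions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 62:485--489, 1983.

\bibitem[Matsumoto and Yor(2001)]{MatsumotoYor2001}
H.~Matsumoto and M.~Yor. An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part II: The role of the generalized inverse Gaussian laws. \emph{Nagoya Mathematical Journal}, 162:65--86, 2001.

\bibitem[Meijer et~al.(2017)]{Meijer2017}
E.~Meijer, L.~Spierdijk, and T.~Wansbeek. Consistent estimation of linear panel data models with measurement error. \emph{Journal of Econometrics}, 200:169--180, 2017.

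\bibitem[Nomizu and Sasaki(1994)]{NomizuSasaki1994}
K.~Nomizu and T.~Sasaki. \emph{Affine Differential Geometry}. Cambridge University Press, 1994.

\bibitem[Reiers{\o}l(1950)]{Reiersol1950}
O.~Reiers{\o}l. Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18:375--389, 1950.

\bibitem[Schennach and Hu(2013)]{SchennachHu2013}
S.~M. Schennach and Y.~Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association}, 108:177--186, 2013.

\bibitem[Tang and Yu(2026)]{TangYu2026}
X.~Tang and P.~Yu. Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988, 2026.

\end{thebibliography}

\end{document}
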